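# TENSOR COMPLETION WITH NOISE UNDER BOUNDS ON ARBITRARY UNFOLDINGS: A POLYNOMIAL-TIME RATE AND ITS CONDITIONAL OPTIMALITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study polynomial-time completion of a bounded tensor of fixed order from $m$ uniformly sampled noisy entries, when the ranks or nuclear norms of an arbitrary family of its unfoldings are bounded. The bounds may be unequal and may grow with the dimensions, and the unfoldings need not form a tree. For rank bounds $r$ we define an explicit number $\Phi(r)$. We design one spectral algorithm whose mean squared error is at most $\Phi(r)/m$ plus the approximation error, up to a polylogarithmic factor, for all $r$ simultaneously. It needs centered noise and a known bound on the second moment of the observations, but no incoherence or singular value gap. We then assume the noisy $k$-XOR conjecture with possibly vanishing bias. For standard Gaussian noise and polynomially many samples, we prove that no polynomial-time estimator improves this worst-case rate by a polynomial factor. The results apply to the level sets of the minimum and maximum nuclear norm model of Wang and Xue.

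*Mathematics subject classification:* 15A69, 62H12, 65F55, 68Q17.

*Key words:* Tensor completion with noise, Unfolding, Minimum and maximum nuclear norm, Spectral algorithm, Computational lower bound.

## 1. Introduction

Many multiway data sets, such as color images and videos, are observed only in part and with errors. Most models for completing them measure the complexity of a tensor $\mathcal X\in\mathbb R^{I_1\times\cdots\times I_N}$ through its unfoldings. Liu *et al.* [7] minimized a weighted sum of the nuclear norms of the mode unfoldings $\mathcal X_{(i)}$. Other models use square unfoldings [10] or the unfoldings of a tensor ring [11, 18]. For data $\mathcal Y$ observed on a set $\Omega$, Wang and Xue [15] proposed

$$
\begin{aligned}
&\min_{\mathcal X}\ F(\mathcal X)=\alpha_1\min_{i}\|\mathcal X_{(i)}\|_*+\alpha_2\max_{i}\|\mathcal X_{(i)}\|_*\\
&\ \text{s.t.}\quad \|P_\Omega(\mathcal X-\mathcal Y)\|_F\le\delta,
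\end{aligned}\tag{1.1}
$$

where $\alpha_1,\alpha_2\ge0$ and $\alpha_1+\alpha_2=1$. Their algorithm treats the mode of smallest nuclear norm first. They asked how well such an objective describes tensor rank. We study a quantitative form of this question. Given bounds on some unfoldings of a tensor, how many noisy entries does an efficient method need to complete it?

For matrices of rank $r$, the answer is $r\max\{I_1,I_2\}$ up to logarithms [5]. For $n\times\cdots\times n$ tensors, earlier results treat one format at a time. We omit logarithms in describing them.

Barak and Moitra [2] reached the order $n^{3/2}$ for $N=3$ and connected it with random XOR problems. Montanari and Sun [9] used $rn^{N/2}$ entries for symmetric tensors whose most balanced unfolding has rank $r$, under restrictions on the rank and spectrum. They suspected that this order is optimal in polynomial time. Xia *et al.* [16] attained the statistically optimal rate for incoherent, well-conditioned tensors of Tucker rank $r$, from $r^{(N-1)/2}n^{N/2}+r^{N-1}n$ entries. Their more general error bound also depends on the condition number. Tensor trains were studied in [4], and tensor rings of rank $r$ were completed from $r^2n^{\lceil N/2\rceil}$ entries in [11].

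These results do not determine how unequal bounds on different unfoldings combine. In this paper, we give one formula that covers every family of unfoldings and every choice of bounds.

### 1.1. The Proposed Model

Fix $N\ge2$, let $I_i\ge 2$, and put $M=I_1\cdots I_N$. We observe $m$ independent copies of a pair $(\omega,y)$, where $\omega$ is a uniformly random position and

$$
\mathbb E[y\mid\omega]=\mathcal T_\omega,\qquad \mathbb E[y^2\mid\omega]\le v.\tag{1.2}
$$

The number $v>0$ is known. For centered additive noise of variance $\sigma^2$, any $v\ge\|\mathcal T\|_\infty^2+\sigma^2$ will do. The *risk* of an estimator $\mathcal U$ is $\mathbb E\|\mathcal U-\mathcal T\|_F^2/M$.

A *cut* is an unordered partition $\{S,S^c\}$ of the modes into two nonempty sets. There are $K=2^{N-1}-1$ cuts, and each gives an unfolding $\mathcal T_{(S)}$. A *profile* $r=(r_S)$ assigns a positive integer to each cut. A cut on which nothing is assumed receives $r_S=M$. Writing $d_S=\prod_{i\in S}d_i$, we define

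$$
\begin{aligned}
\Phi(r)=\ &\max_{t,d_1,\ldots,d_N\in\mathbb R}\ t\sqrt{d_1\cdots d_N}\\
&\ \text{s.t.}\quad 1\le d_i\le I_i,\qquad 1\le t\le\sqrt{d_1\cdots d_N},\\
&\qquad\ \ \min\{t,d_S,d_{S^c}\}\le r_S\quad\text{for every cut }S.
\end{aligned}\tag{1.3}
$$

The last constraint ensures that every sum of $t$ rank-one tensors of size $d_1\times\cdots\times d_N$ obeys the rank bounds. After taking logarithms, (1.3) is a maximum of finitely many linear programs.

We prove that one polynomial-time algorithm, which is not told $r$, has risk at most $v\Phi(r)/m$ times a power of $\log(mM)$ whenever $\operatorname{rank}\mathcal T_{(S)}\le r_S$ for all $S$. For other tensors an approximation error is added (Theorem 4.1). Under the noisy XOR hypothesis, this worst-case rate is optimal in polynomial time up to a factor $M^{o(1)}$, for bounded entries, standard Gaussian noise and $\Phi(r)\le m\le M^{O(1)}$ (Theorem 3.1).

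For example, let $N\ge3$, $I_i=n$ and $\|\mathcal T\|_\infty\le1$. Suppose that the minimum and maximum in (1.1) are at most $\sqrt{aM}$ and $\sqrt{bM}$, where $1\le a\le b$. For $b/n\le\varepsilon\le1$, the sample size that corresponds to risk $\varepsilon$, in the same sense, is

$$
\max\left\{\frac{a\,n^{N/2}}{\varepsilon^{2}},\ \frac{\sqrt a\,b\,n^{(N-1)/2}}{\varepsilon^{5/2}},\ \frac{a\,b^{N-1}}{\varepsilon^{N+1}}\right\}.\tag{1.4}
$$

Thus the coefficient of $n^{N/2}$ depends only on the minimum nuclear norm.

The main difficulty comes from cuts that *cross*, that is, whose sides have four nonempty intersections. Truncating along one such cut can increase the rank along the other. We therefore maintain a general linear subspace of tensors, and we bound its dimension by comparison with product subspaces (Lemma 4.2).

### 1.2. Notation

The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\|\cdot\|_\infty$ is the largest absolute entry. The Frobenius distance from a matrix $A$ to the matrices of rank at most $j$ is $\tau_j(A)$. For a profile $r$, put

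$$
\tau_r(\mathcal T)=\max_S\tau_{r_S}(\mathcal T_{(S)}).
$$

The tensor $\Gamma\times_i\mathcal X$ is obtained by applying the matrix $\Gamma$ in mode $i$. All projectors are orthogonal. The signs $\lesssim$ and $\asymp$ hide constants that depend only on $N$.

**Definition 1.1 (Partial Trace).** *For a symmetric operator $\Sigma$ on tensors, $\operatorname{tr}_S\Sigma$ is the symmetric operator on the modes outside $S$ given by*

$$
x^\top(\operatorname{tr}_S\Sigma)x=\sum_u\langle e_u\otimes x,\Sigma(e_u\otimes x)\rangle,
$$

*where $(e_u)$ is an orthonormal basis for the modes in $S$.*

**Definition 1.2 (Leading Projector).** *For a square matrix $G$, $\operatorname{Top}_j(G)$ is the projector onto eigenvectors for the $j$ largest eigenvalues of $G+G^\top$. Ties are broken by a fixed rule. If $j$ is at least the order of $G$, then $\operatorname{Top}_j(G)=\mathrm{Id}$.*

### 1.3. Organization

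Section 2 presents the algorithm and its cost. Section 3 proves the conditional lower bound, and Section 4 proves the error bound. Section 5 derives the rates for particular models, including (1.1). Section 6 discusses the limits of the results.

## 2. The Proposed Algorithm

In this section, we describe the algorithm for slightly more general data. Let $\mathcal X_1,\ldots,\mathcal X_m$ be independent, identically distributed tensors. Suppose that a tensor $\mathcal C$ and a number $\vartheta>0$ are known such that

$$
\mathbb E\mathcal X_j=\mathcal T,\qquad \mathbb E\langle\mathcal X_j-\mathcal C,\mathcal A\rangle^2\le\vartheta\|\mathcal A\|_F^2\quad\text{for all }\mathcal A.\tag{2.1}
$$

Under (1.2), let $\mathcal X_j$ have the entry $My_j$ at $\omega_j$ and zeros elsewhere. Then (2.1) holds with $\mathcal C=0$ and $\vartheta=Mv$.

Assume $m\ge2^N$. Form $2K+2=2^N$ disjoint batches of size $s=\lfloor m/2^N\rfloor$, and set

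$$
\ell=4\big(1+2\lceil\log(2mM)\rceil\big),\qquad \eta=\ell^{-3N}.
$$

The cuts are processed from the minimum rank to the maximum rank. Each step shrinks a subspace that nearly contains $\mathcal T$, which lowers the noise in the next step. Estimating singular spaces from products of distinct samples follows [9, 16], and sequential compression appears in [4, 14].

---

**Algorithm 2.1:** Subspace reduction in increasing order of rank.

**Input:** $\mathcal X_1,\ldots,\mathcal X_m$, $\mathcal C$, $\vartheta$.

**For** each profile $r$ with entries in $\{1,2,4,\ldots,2^{\lceil\log_2M\rceil}\}$ **do**

1. List the cuts as $S_1,\ldots,S_K$ so that their bounds satisfy $r_1\le\cdots\le r_K$. Set $\Pi_0=\mathrm{Id}$.
2. For $k=1,\ldots,K$, put $\Pi=\Pi_{k-1}$ and $q=\sqrt{\operatorname{rank}\Pi}$. If $r_k\ge q$, skip the step and set $\Pi_k=\Pi$. Otherwise:
   - Let $Y_j$ be the unfolding along $S_k$ of
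   $$\Pi\mathcal C+\Pi(\mathcal X_j-\mathcal C)\,\mathbf 1\{\|\Pi(\mathcal X_j-\mathcal C)\|_F^2\le\vartheta sq\}.$$
   Let $\bar Y$ and $\bar Y'$ be the averages over batches $2k-1$ and $2k$.
   - Let $B$ be the spectral projector of $\operatorname{tr}_{S_k}\Pi$ for the eigenvalues larger than $q$. Put
   $$P=\operatorname{Top}_{r_k}\big(\bar Y(\mathrm{Id}-B)\bar Y'^\top\big),\qquad Q=\operatorname{Top}_{r_k}\big(B\bar Y^\top\bar Y'B\big).$$
   - Let $R_k$ be the projector on tensors given by $\mathcal X_{(S_k)}\mapsto(\mathrm{Id}-P)\mathcal X_{(S_k)}(\mathrm{Id}-Q)$.
   - Let $\Pi_k$ project onto the span of the eigenvectors of $\Pi R_k\Pi$ that lie in the range of $\Pi$ and have eigenvalue at most $\eta^2$.
3. Let $\mathcal U_r$ be the image under $\Pi_K$ of the average of batch $2K+1$.

**Output:** the projection $\mathcal U$ of the average of batch $2K+2$ onto the span of all the $\mathcal U_r$.

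---

**Analysis of the complexity:** Throughout the paper, time is counted in arithmetic operations, and a symmetric eigendecomposition of order $M$ counts as $O(M^3)$. There are at most $\ell^K$ profiles, and each step costs $O(M^3+mM^2)$. For fixed $N$, the total cost is $O(\ell^K(M^3+mM^2))$.

## 3. Optimality Condition

In this section, we first rewrite $\Phi$ in a form suited to the algorithm. We then show that it limits every polynomial-time estimator, under a hardness hypothesis.

Order the cuts so that $r_1\le\cdots\le r_K$, and put $r_{K+1}=\infty$. For $0\le j\le K$, define

$$
V_j=\max\big\{d_1\cdots d_N:\ 1\le d_i\le I_i,\ \ \min\{d_S,d_{S^c}\}\le r_S\ \text{ for }S\in\{S_1,\ldots,S_j\}\big\}.
$$

This definition and (1.3) also make sense for real bounds $r_S\ge1$.

**Lemma 3.1.** *The following statements hold:*

*(i) $\Phi(r)=\max_{1\le j\le K+1}\min\{r_j\sqrt{V_{j-1}},\,V_{j-1}\}$.*

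*(ii) Multiplying every $r_S$ by $\kappa\ge1$ multiplies each $V_j$, and $\Phi$, by at most $\kappa^N$.*

*(iii) $\Phi(r)\ge\max_iI_i\ge M^{1/N}$.*

*Proof.* (i) Let $d$ attain $V_{j-1}$, and let $t=\min\{r_j,\sqrt{V_{j-1}}\}$. The constraints of (1.3) for the first $j-1$ cuts hold because of $d$. The others hold because $t\le r_j$. Conversely, let $(t,d)$ be feasible, and let $j$ be the first index with $r_j\ge t$. Then $d_1\cdots d_N\le V_{j-1}$, so the objective is at most $\min\{r_j\sqrt{V_{j-1}},V_{j-1}\}$.

(ii) Put $d_i'=\max\{1,d_i/\kappa\}$. Then $d'_S\le\max\{1,d_S/\kappa\}$ for all $S$, and the full product decreases by a factor of at most $\kappa^N$. This proves the claim for $V_j$. The claim for $\Phi$ follows from (i), since $1+N/2\le N$.

(iii) Take $d_i=I_i$ for one $i$, all other sides equal to $1$, and $t=\sqrt{I_i}$. □

Let $x=x^1\otimes\cdots\otimes x^k$, where the $x^i$ are independent and uniform in $\{\pm1\}^p$. An *XOR sample of bias $\gamma$* is a pair $(\omega,z)$, where $\omega$ is uniform in $\{1,\ldots,p\}^k$ and $z$ is a sign with conditional mean $\gamma x_\omega$. Samples are independent given the secret $x$.

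**Hypothesis 3.1 (Noisy XOR).** *Fix $k\ge3$ and $c>0$. Let $p\to\infty$ along any sequence, with $0<\gamma\le1/2$, $m_0\le p^{O(1)}$ and $m_0\gamma^2\le p^{k/2-c}$. Then no randomized, possibly nonuniform, polynomial-time test distinguishes $m_0$ samples of bias $\gamma$ from $m_0$ samples of bias $0$ with error probabilities tending to zero.*

For constant $\gamma$, this is the $k$-partite form of the usual noisy XOR conjecture; see [1, 2]. We need the version in which $\gamma$ may tend to zero, which extends to the conjectured hard regime of tensor PCA. See [6, 12] for algorithms and for lower bounds in restricted models. The hypothesis is unproved, and it is used only for lower bounds.

**Theorem 3.1.** *Assume Hypothesis 3.1. Fix $N$, and consider any sequence of dimensions, profiles $r$, sample sizes $m$ and numbers $0<\varepsilon\le1$, with $M\to\infty$ and $m,1/\varepsilon\le M^{O(1)}$. Let $y=\mathcal T_\omega+\xi$ with independent standard Gaussian noise. For every polynomial-time estimator $\mathcal U$, every $\zeta>0$ and all large $M$,*

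$$
\sup_{\mathcal T}\frac{\mathbb E\|\mathcal U-\mathcal T\|_F^2}{M}\ \ge\ M^{-\zeta}\min\left\{\varepsilon,\frac{\Phi(r)}m\right\}.
$$

*The supremum is over the tensors with $\|\mathcal T\|_\infty^2\le\varepsilon$ and $\operatorname{rank}\mathcal T_{(S)}\le r_S$ for all $S$.*

*Proof.* Put $\Delta=\min\{\varepsilon,\Phi(r)/m\}$, and suppose that the inequality fails along a subsequence. Fix $h>0$ with $2Nh<\zeta$ and $1/(Nh)\ge N+3$. Let $(t^*,d^*)$ attain (1.3), and put $D^*=\prod_i d_i^*$. Define

$$
p=\lfloor M^h\rfloor,\qquad k_i=\lfloor\log_pd_i^*\rfloor,\qquad d_i=p^{k_i},\qquad k=\sum_ik_i,\qquad D=p^k.
$$

We have $D\le D^*\le p^ND$ and $M^{1/N}\le\Phi(r)\le D^*\le M$. Hence $3\le k\le2/h$ for large $M$. Passing to a further subsequence, we may assume that $k$ is constant. Put

$$
t=\lceil t^*/p^N\rceil,\qquad \mu=\sqrt{\Delta/(tp^{2N})},\qquad\gamma=\mu\log M.
$$

Since $t^*\le\sqrt{D^*}$ and $m\Delta\le t^*\sqrt{D^*}$, we obtain

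$$
t\le2\sqrt D/p,\qquad m\mu^2\le\sqrt D/p.\tag{3.1}
$$

First, we construct a random target. Take independent copies $x_1,\ldots,x_t$ of the secret. By grouping factors, regard each as a rank-one tensor of size $d_1\times\cdots\times d_N$, and put $\mathcal T^\circ=\mu\sum_jx_j$. Form $\mathcal T$ by repeating each index of mode $i$ exactly $\lfloor I_i/d_i\rfloor$ times and padding with zeros. Each entry of $\mathcal T^\circ$ then occupies a cell of at least $2^{-N}M/D$ positions.

Since $t\le\lceil t^*\rceil$ and $r_S$ is an integer,

$$
\operatorname{rank}\mathcal T_{(S)}\le\min\{t,d_S,d_{S^c}\}\le r_S.
$$

Hoeffding's inequality and a union bound give $\|\mathcal T\|_\infty^2\le\mu^2t\log^2M\le\varepsilon$ with probability tending to one.

On the small tensors, write $(A,B)=\langle A,B\rangle/D$ and $|A|^2=(A,A)$. Let $\mathcal U^\circ$ consist of the cell averages of $\mathcal U$. We have $M^{-\zeta}\Delta=o(\mu^2t)$, so the assumed risk bound gives

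$$
|\mathcal U^\circ-\mathcal T^\circ|^2\le2^N\|\mathcal U-\mathcal T\|_F^2/M=o_P(\mu^2t).
$$

The Gram matrix $G=((x_i,x_j))$ satisfies $\mathbb E\|G-\mathrm{Id}\|_F^2\le t^2/D\to0$. Therefore

$$
\sum_j\big((\mathcal U^\circ,x_j)-\mu\big)^2\le2\|G\|\,|\mathcal U^\circ-\mathcal T^\circ|^2+2\mu^2t\|G-\mathrm{Id}\|^2=o_P(\mu^2t).
$$

The variables $w_j=((\mathcal U^\circ,x_j)/\mu-1)^2$ are identically distributed. By concavity, $\mathbb E\min\{1,w_1\}\le\mathbb E\min\{1,t^{-1}\sum_jw_j\}\to0$. Thus

$$
(\mathcal U^\circ,x_1)=\mu(1+o_P(1)),\qquad|\mathcal U^\circ|=\mu\sqrt t\,(1+o_P(1)).\tag{3.2}
$$

Next, we simulate the observations from XOR samples of bias $\gamma$ with secret $x_1$. We draw $x_2,\ldots,x_t$ ourselves. With probability equal to the padded fraction, we return pure noise at a uniform padded position. Otherwise we take a sample $(\omega,z)$ and choose a uniform position in the cell of $\omega$. We draw $g=|\mu+\xi|$ with $\xi$ standard Gaussian, and a sign $z'$ with mean $\min\{1,\tanh(\mu g)/\gamma\}$. We return

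$$
y=zz'g+\mu\sum_{j\ge2}(x_j)_\omega.
$$

This conversion of signs to Gaussians is in the spirit of [8]. A Gaussian with mean $\mu(x_1)_\omega$ and variance one has absolute value distributed as $g$. Given that value, its sign has mean $(x_1)_\omega\tanh(\mu g)$. The sign $zz'$ has this mean whenever $g\le\log M$. Hence the simulation has total variation error at most $m\,\mathbb P(g>\log M)\to0$, and (3.2) holds for the simulated data.

Finally, take $m'=\lceil t\mu^{-2}\log^2M\rceil$ further XOR samples and compute

$$
\Xi=\frac1{\sqrt{m'}\,|\mathcal U^\circ|}\sum_{j=1}^{m'}z_j\,\mathcal U^\circ_{\omega_j},
$$

with $\Xi=0$ if $\mathcal U^\circ=0$. Given $x_1$ and $\mathcal U^\circ$, its variance is at most one. If the samples have bias zero, its conditional mean is zero. If they have bias $\gamma$, then by (3.2) its conditional mean is

$$
\sqrt{m'}\,\gamma\,(\mathcal U^\circ,x_1)/|\mathcal U^\circ|\ge(1-o_P(1))\log^2M.
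$$

So the test $\Xi>\log M$ has vanishing error probabilities. Its running time and sample size are polynomial in $p$. Moreover, $\gamma\to0$, and (3.1) gives $(m+m')\gamma^2\le p^{k/2-1/2}$ for large $M$. This contradicts Hypothesis 3.1. □

## 4. Convergence Analysis

In this section, we prove the error bound for Algorithm 2.1, without any hardness assumption. We first bound the dimensions of the subspaces, and then the part of $\mathcal T$ that is lost in each step. The following is a consequence of [13, Theorem I].

**Lemma 4.1 (Sums of Random Matrices, [13]).** *Let $Z=\sum_jZ_j$ be a finite sum of independent centered $n_1\times n_2$ random matrices, where $n_1+n_2\le2mM$. Then*

$$
\mathbb E\|Z\|^2\le2\ell^2\Big(\max\{\|\mathbb EZZ^\top\|,\|\mathbb EZ^\top Z\|\}+\mathbb E\max_j\|Z_j\|^2\Big).
$$

The next lemma says that product subspaces are nearly the largest subspaces of approximately low-rank tensors. It is related to the quantum Loomis–Whitney inequality [3]. Compressing one mode at a time at random is an idea familiar from entanglement combing [17]. Neither result is used in the proof.

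**Lemma 4.2.** *Let $\mathbb W$ be a linear subspace of $\mathbb R^{I_1\times\cdots\times I_N}$, and let $0\le k\le K$. Suppose that*

$$
\tau_{2r_S}(\mathcal W_{(S)})\le\eta\|\mathcal W\|_F\qquad\text{for all }\mathcal W\in\mathbb W,\quad S\in\{S_1,\ldots,S_k\}.
$$

*Then $\dim\mathbb W\le\ell^{9N^2}V_k$.*

*Proof.* Let $S$ range over $S_1,\ldots,S_k$. On tensors of order $N$ and of any size, define a norm $f$ by

$$
f(\mathcal X)^2=\min_{\mathcal X=\mathcal X^0+\sum_S\mathcal X^S}\Big\{\|\mathcal X^0\|_F^2+\sum_S\big(r_S\|\mathcal X^S_{(S)}\|^2+\eta^2\|\mathcal X^S\|_F^2\big)\Big\}.
$$

For $\Lambda\succeq0$, let $\varphi(\Lambda)=\mathbb Ef(\mathcal G)^2$, where $\mathcal G$ is a centered Gaussian tensor with covariance $\Lambda$. The function $\varphi$ is homogeneous of degree one. By Jensen's inequality, it is monotone in the semidefinite order.

*Step 1: $f$ is large on $\mathbb W$.* Split $\mathcal W_{(S)}$ into its best approximation of rank $2r_S$ and the remainder. This gives

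$$
\langle\mathcal W,\mathcal X^S\rangle\le\|\mathcal W\|_F\big(\sqrt{2r_S}\,\|\mathcal X^S_{(S)}\|+\eta\|\mathcal X^S\|_F\big).
$$

Summing over a decomposition of $\mathcal W$ and using the Cauchy–Schwarz inequality, we get

$$
\|\mathcal W\|_F^2\le(1+3K)f(\mathcal W)^2\le\ell^Nf(\mathcal W)^2,\qquad\mathcal W\in\mathbb W.\tag{4.1}
$$

*Step 2: product spaces.* Put $V=\eta^{-2N}V_k$. Let $\mathcal G$ be a standard Gaussian tensor of size $d_1\times\cdots\times d_N$, where $d_i\le I_i$, and put $D=\prod_id_i$. We claim that

$$
\mathbb Ef(\mathcal G)^2\le V+6\eta^2D.\tag{4.2}
$$

If $\min\{d_S,d_{S^c}\}\le r_S/\eta^2$ for every $S$, then $D\le V$ by Lemma 3.1(ii), and we take $\mathcal X^0=\mathcal G$. Otherwise we take $\mathcal X^S=\mathcal G$ for a cut that violates this condition. The standard bound for Gaussian matrices gives

$$
\mathbb E\|\mathcal G_{(S)}\|^2\le(\sqrt{d_S}+\sqrt{d_{S^c}})^2+1\le5\max\{d_S,d_{S^c}\}\le5\eta^2D/r_S,
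$$

which proves (4.2).

*Step 3: random compression.* Let $\Gamma$ be a random matrix with finitely many values and $\mathbb E\Gamma^\top\Gamma=\mathrm{Id}$. Then

$$
f(\mathcal X)^2\le\mathbb Ef(\Gamma\times_i\mathcal X)^2.\tag{4.3}
$$

Indeed, let $\mathcal Z^0,\mathcal Z^S$ be an optimal decomposition of $\Gamma\times_i\mathcal X$. The tensors $\mathcal X^S=\mathbb E[\Gamma^\top\times_i\mathcal Z^S]$, with the analogous $\mathcal X^0$, decompose $\mathcal X$. For any $\mathcal A$,

$$
\langle\mathcal X^S,\mathcal A\rangle=\mathbb E\langle\mathcal Z^S,\Gamma\times_i\mathcal A\rangle,\qquad\mathbb E\|\Gamma\times_i\mathcal A\|_F^2=\|\mathcal A\|_F^2.
$$

Hence $\|\mathcal X^S\|_F^2\le\mathbb E\|\mathcal Z^S\|_F^2$, and likewise for $\mathcal X^0$. If $\mathcal A_{(S)}$ has rank one, then $(\Gamma\times_i\mathcal A)_{(S)}$ has rank at most one. So we also have $\|\mathcal X^S_{(S)}\|^2\le\mathbb E\|\mathcal Z^S_{(S)}\|^2$, and (4.3) follows.

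*Step 4: induction over the modes.* Let $\Lambda=\mathrm{Id}_{d_1}\otimes\cdots\otimes\mathrm{Id}_{d_i}\otimes\Sigma$. Here the $d_j\le I_j$ are positive integers, and $\Sigma\succeq0$ acts on $\mathbb R^{I_{i+1}}\otimes\cdots\otimes\mathbb R^{I_N}$. We prove by downward induction on $i$ that

$$
\varphi(\Lambda)\le\ell^{4(N-i)}\big(V\|\Lambda\|+6\eta^2\operatorname{tr}\Lambda\big).\tag{4.4}
$$

For $i=N$ this is (4.2). Assume it for $i$. Consider $\Lambda=\mathrm{Id}_d\otimes\Sigma$, where $d=d_1\cdots d_{i-1}$ and $\Sigma$ acts on modes $i,\ldots,N$. By homogeneity, let $\|\Sigma\|=1$.

The eigenvalues of $\operatorname{tr}_{\{i\}}\Sigma$ lie in $[0,I_i]$. Let $E_0$ be its spectral projector for $[0,1]$. For $1\le j\le J=\lceil\log_2I_i\rceil$, let $E_j$ be its spectral projector for $(2^{j-1},2^j]$. Put $\Sigma_j=(\mathrm{Id}\otimes E_j)\Sigma(\mathrm{Id}\otimes E_j)$. Then $\sum_j\operatorname{tr}\Sigma_j=\operatorname{tr}\Sigma$, and the triangle inequality for $f$ gives

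$$
\varphi(\Lambda)\le(J+1)\sum_{j=0}^J\varphi(\mathrm{Id}_d\otimes\Sigma_j).\tag{4.5}
$$

Fix $j$ and put $\theta=\min\{2^j,I_i\}$. Let $\Gamma$ be a $\theta\times I_i$ matrix with independent uniform entries $\pm\theta^{-1/2}$, and let $Z=(\Gamma\otimes\mathrm{Id})\Sigma_j^{1/2}$. By (4.3),

$$
\varphi(\mathrm{Id}_d\otimes\Sigma_j)\le\mathbb E\,\varphi(\mathrm{Id}_d\otimes ZZ^\top).
$$

The matrix $Z$ is a sum of independent centered terms of norm at most one, and

$$
\mathbb EZZ^\top=\theta^{-1}\mathrm{Id}_\theta\otimes\operatorname{tr}_{\{i\}}\Sigma_j\preceq\mathrm{Id},\qquad\mathbb EZ^\top Z=\Sigma_j\preceq\mathrm{Id}.
$$

Lemma 4.1 gives $\mathbb E\|Z\|^2\le4\ell^2$.

If $j=0$, then $\theta=1$. We apply (4.4) with $d_i=1$ to $ZZ^\top$, whose expected trace is $\operatorname{tr}\Sigma_0$. If $j\ge1$, then $ZZ^\top\preceq\|Z\|^2\,\mathrm{Id}_\theta\otimes E_j$ and $\theta\operatorname{rank}E_j\le2\operatorname{tr}\Sigma_j$. We apply (4.4) with $d_i=\theta$ to $E_j$. In both cases,

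$$
\varphi(\mathrm{Id}_d\otimes\Sigma_j)\le8\ell^2\,\ell^{4(N-i)}\big(V+6\eta^2d\operatorname{tr}\Sigma_j\big).
$$

Since $J+1\le\ell/4$, substitution into (4.5) proves (4.4) for $i-1$.

Finally, apply (4.4) with $i=0$ to the projector onto $\mathbb W$. Together with (4.1), it gives

$$
\dim\mathbb W\le\ell^{5N}\big(V+6\eta^2\dim\mathbb W\big).
$$

As $6\eta^2\ell^{5N}\le1/2$, we conclude that $\dim\mathbb W\le2\ell^{5N+6N^2}V_k\le\ell^{9N^2}V_k$. □

After projection onto a general subspace, the entries of the noise are dependent. The next lemma therefore assumes only moment and norm bounds.

**Lemma 4.3.** *Let $Y=A+W$ be a random matrix with at most $M$ rows and at most $M$ columns, where $A=\mathbb EY$. Put $\beta=\mathbb EW^\top W$. Suppose that, for some $q\ge1$ and all $H$,*

$$
\mathbb E\langle W,H\rangle^2\le\|H\|_F^2,\qquad\|\beta\|\le q,\qquad\operatorname{tr}\beta\le q^2,\qquad\|W\|_F^2\le4sq.
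$$

*Let $\bar Y,\bar Y'$ be the averages of two independent batches of $s$ independent copies of $Y$. For a positive integer $r$, let $P=\operatorname{Top}_r(\bar Y\bar Y'^\top)$. Then*

$$
\mathbb E\|(\mathrm{Id}-P)A\|_F^2\lesssim\tau_r(A)^2+\ell^2rq/s.
$$

*Proof.* Write $Z=\bar Y-A=s^{-1}\sum_jW_j$ and $Z'=\bar Y'-A=s^{-1}\sum_jW'_j$. For a fixed matrix $H$ with columns $h_u$, we have $\|x^\top WH\|_2^2=\sum_u\langle W,xh_u^\top\rangle^2$. Hence

$$
\mathbb E(WH)(WH)^\top\preceq\|H\|_F^2\,\mathrm{Id},\qquad\mathbb E(WH)^\top(WH)=H^\top\beta H.\tag{4.6}
$$

By Lemma 4.1, if $H$ has at most $M$ columns, then

$$
\mathbb E\|ZH\|^2\le2\ell^2\left(\frac{\|H\|_F^2+\|\beta^{1/2}H\|^2}{s}+\frac{\mathbb E\max_j\|W_jH\|^2}{s^2}\right).\tag{4.7}
$$

First, we bound $ZZ'^\top$. Taking $H=\beta^{1/2}$ gives $\mathbb E\|Z'\beta^{1/2}\|^2\lesssim\ell^2q^2/s$.

Now condition on $W_1,\ldots,W_s$, and consider the block diagonal matrix with blocks $Z'W_j^\top$. It is a sum of $s$ independent centered matrices, one for each copy $W'_u$, and each has norm at most $4q$. By (4.6), its two variance terms in Lemma 4.1 are at most $4q^2$. Therefore $\mathbb E\max_j\|W_jZ'^\top\|^2\lesssim\ell^2q^2$.

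Also $\mathbb E\|Z'\|_F^2\le q^2/s$. Applying (4.7) conditionally on $Z'$, with $H=Z'^\top$, we obtain

$$
\mathbb E\|ZZ'^\top\|^2\lesssim\ell^4q^2/s^2.\tag{4.8}
$$

Next, we estimate $e=\|(\mathrm{Id}-P)A\|_F$. We may assume that $r$ is less than the number of rows. Put

$$
P_*=\operatorname{Top}_r(AA^\top),\qquad A_2=(\mathrm{Id}-P_*)A,\qquad\tau=\|A_2\|_F=\tau_r(A).
$$

Let $O$ be the projector onto the row space of $P_*A$, so that $P_*A=AO$. The definition of $P$ gives $\operatorname{tr}((P-P_*)\bar Y\bar Y'^\top)\ge0$. With $\widetilde Z=Z+Z'$, this implies

$$
e^2-\tau^2\le\langle(P-P_*)A,\widetilde Z\rangle+2r\|ZZ'^\top\|.
$$

Since $(P-P_*)A=(P-\mathrm{Id})AO+PA_2$, the inner product is at most $e\|\widetilde ZO\|_F+\sqrt r\,\|\widetilde ZA_2^\top\|_F$. Consequently,

$$
e^2\le2\tau^2+\|\widetilde ZO\|_F^2+2\sqrt r\,\|\widetilde ZA_2^\top\|_F+4r\|ZZ'^\top\|.
$$

For fixed $H$, we have $\mathbb E\|\widetilde ZH\|_F^2\le2q\|H\|_F^2/s$. So the second and third terms have means at most $2rq/s$ and $2\tau\sqrt{2rq/s}$. The last term is bounded by (4.8). □

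**Lemma 4.4.** *Assume (2.1) with $\vartheta=1$. Fix a profile in Algorithm 2.1, and condition on the first $2k-2$ batches. If step $k$ is not skipped, then*

$$
\mathbb E\|(\Pi_{k-1}-\Pi_k)\mathcal T\|_F^2\lesssim\eta^{-2}\Big(\tau_r(\mathcal T)^2+\|\mathcal T-\Pi_{k-1}\mathcal T\|_F^2+\ell^2r_kq/s\Big).
$$

*Proof.* Identify tensors with their unfoldings along $S_k$. Put $\Pi=\Pi_{k-1}$ and $X=\Pi(\mathcal X_j-\mathcal C)$. By (2.1), $\mathbb E\langle X,H\rangle^2\le\|\Pi H\|_F^2$, and so $\mathbb E\|X\|_F^2\le q^2$. Truncation therefore occurs with probability at most $q/s$. Testing against unit matrices $H$ and using the Cauchy–Schwarz inequality, we see that $A=\mathbb EY_j$ satisfies

$$
\|A-\Pi\mathcal T\|_F^2\le q/s.\tag{4.9}
$$

The centered matrix $W=Y_j-A$ satisfies $\mathbb E\langle W,H\rangle^2\le\|\Pi H\|_F^2$ and $\|W\|_F^2\le4sq$. In particular, $\mathbb EW^\top W\preceq\operatorname{tr}_{S_k}\Pi$. The latter operator has trace $q^2$, so $\operatorname{rank}B\le q$. By the definition of $B$ and the first inequality in (4.6),

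$$
(\mathrm{Id}-B)(\mathbb EW^\top W)(\mathrm{Id}-B)\preceq q\,\mathrm{Id},\qquad\mathbb EWBW^\top\preceq q\,\mathrm{Id}.
$$

Thus Lemma 4.3 applies both to $Y_j(\mathrm{Id}-B)$ and to $(Y_jB)^\top$. The resulting projectors are $P$ and $Q$. Moreover,

$$
\|R_kA\|_F\le\|(\mathrm{Id}-P)A(\mathrm{Id}-B)\|_F+\|AB(\mathrm{Id}-Q)\|_F.
$$

Multiplying a matrix by a projector does not increase $\tau_{r_k}$. Hence

$$
\mathbb E\|R_kA\|_F^2\lesssim\tau_{r_k}(A)^2+\ell^2r_kq/s.
$$

Now use $\tau_{r_k}(A)\le\tau_r(\mathcal T)+\|A-\mathcal T\|_F$ and (4.9) to bound $\mathbb E\|R_k\Pi\mathcal T\|_F^2$. The lemma follows because $\eta^2(\Pi-\Pi_k)\preceq\Pi R_k\Pi$. □

**Theorem 4.1.** *There is a constant $c_N$, depending only on $N$, with the following property. If (2.1) holds and $m\ge2^N$, then the output of Algorithm 2.1 satisfies*

$$
\mathbb E\|\mathcal U-\mathcal T\|_F^2\le\ell^{c_N}\min_r\left\{\tau_r(\mathcal T)^2+\frac{\vartheta\,\Phi(r)}m\right\},
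$$

*where the minimum is over all profiles. In particular, under (1.2),*

$$
\frac{\mathbb E\|\mathcal U-\mathcal T\|_F^2}{M}\le\ell^{c_N}\min_r\left\{\frac{\tau_r(\mathcal T)^2}M+\frac{v\,\Phi(r)}m\right\}.\tag{4.10}
$$

*Proof.* By scaling, let $\vartheta=1$. First, fix a profile used by the algorithm. Since the $r_k$ are nondecreasing, all steps after a skipped step are skipped.

Suppose that steps $1,\ldots,k-1$ were carried out. The subspaces are nested, so each $\mathcal W$ in the range of $\Pi_{k-1}$ satisfies $\|R_j\mathcal W\|_F\le\eta\|\mathcal W\|_F$ for $j<k$. The unfolding of $\mathcal W-R_j\mathcal W$ along $S_j$ has rank at most $2r_j$. Lemma 4.2 therefore gives $q^2=\operatorname{rank}\Pi_{k-1}\le\ell^{9N^2}V_{k-1}$. By Lemma 3.1(i),

$$
q\min\{r_k,q\}\le\ell^{9N^2}\Phi(r).\tag{4.11}
$$

If step $k$ is carried out, the left side is $r_kq$. If $k$ is the first skipped step, or if $k=K+1$, it is $\operatorname{rank}\Pi_K$.

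Put $e_k=\mathbb E\|\mathcal T-\Pi_k\mathcal T\|_F^2$, so that $e_0=0$. Lemma 4.4 and (4.11) give

$$
e_k\lesssim\eta^{-2}\Big(e_{k-1}+\tau_r(\mathcal T)^2+\ell^{9N^2+2}\Phi(r)/s\Big),\qquad1\le k\le K.
$$

Each batch average has covariance at most $\mathrm{Id}/s$. Batch $2K+1$ is independent of $\Pi_K$, and hence

$$
\mathbb E\|\mathcal U_r-\mathcal T\|_F^2\le e_K+\ell^{9N^2}\Phi(r)/s.
$$

The last batch is independent of the span of the candidates, whose dimension is at most $\ell^K$. Therefore

$$
\mathbb E\|\mathcal U-\mathcal T\|_F^2\le\mathbb E\|\mathcal U_r-\mathcal T\|_F^2+\ell^K/s.
$$

Since $\eta=\ell^{-3N}$, $s\ge m/2^{N+1}$ and $\Phi(r)\ge1$, these inequalities prove the bound for this profile.

For a general profile, replace each $r_S$ by $\min\{r_S,M\}$ and round up to a power of two. This does not increase $\tau_r(\mathcal T)$. By Lemma 3.1(ii), it multiplies $\Phi$ by at most $2^N$. □

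For Gaussian measurements, the freedom to choose $\mathcal C$ gives geometric convergence to the noise level.

**Corollary 4.1.** *Let $y=\langle\mathcal G,\mathcal T\rangle+\xi$, where $\mathcal G$ is a standard Gaussian tensor and $\xi$ is independent centered noise of variance at most $\sigma^2$. Suppose that $\operatorname{rank}\mathcal T_{(S)}\le r_S$ for all $S$ and $\|\mathcal T\|_F^2\le\lambda_0$, where $r$, $\sigma$ and $\lambda_0>0$ are known. Let $m\ge2^N$ and $J\ge1$ satisfy $\kappa:=10J\ell^{c_N}\Phi(r)/m\le1/6$. Then $J$ runs of Algorithm 2.1, each on $m$ fresh measurements, give with probability at least $0.9$ an estimate $\mathcal U^J$ such that*

$$
\|\mathcal U^J-\mathcal T\|_F^2\le2^{-J}\lambda_0+2\kappa\sigma^2.
$$

*Proof.* Let $\mathcal U^0=0$. In run $j$, take

$$
\mathcal C=\mathcal U^{j-1},\qquad\mathcal X=\mathcal C+(y-\langle\mathcal G,\mathcal C\rangle)\mathcal G,\qquad\vartheta=3\lambda_{j-1}+\sigma^2,\qquad\lambda_j=\kappa\vartheta.
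$$

If $\|\mathcal C-\mathcal T\|_F^2\le\lambda_{j-1}$, then (2.1) holds conditionally on the earlier runs. By Theorem 4.1 and Markov's inequality, $\|\mathcal U^j-\mathcal T\|_F^2\le\lambda_j$ except with probability $1/(10J)$. Finally, $\lambda_j\le\lambda_{j-1}/2+\kappa\sigma^2$. □

## 5. Rates for Particular Models

In this section, $N$ is fixed, $M\to\infty$, $2^N\le m\le M^{O(1)}$, and the noise is standard Gaussian. All classes consist of tensors with $\|\mathcal T\|_\infty\le1$. We take $v=2$ and clip the output of Algorithm 2.1 to $[-1,1]$.

We say that a class has *polynomial-time rate* $\rho$ if both of the following hold:

- The worst-case risk of the algorithm on the class is at most $\rho$ times a power of $\log M$.
- Under Hypothesis 3.1, every polynomial-time estimator has worst-case risk at least $M^{-o(1)}\rho$.

### 5.1. Rank and nuclear norm bounds

**Theorem 5.1.** *In this setting, the following statements hold:*

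*(i) The class with $\operatorname{rank}\mathcal T_{(S)}\le r_S$ for all $S$ has polynomial-time rate $\min\{1,\Phi(r)/m\}$.*

*(ii) Given a tensor $\mathcal T^0$, the class with $\tau_j(\mathcal T_{(S)})\le\tau_j(\mathcal T^0_{(S)})$ for all $S$ and $j\ge1$ has polynomial-time rate*

$$
\rho=\min\Big\{1,\ \min_r\big(\tau_r(\mathcal T^0)^2/M+\Phi(r)/m\big)\Big\}.
$$

*(iii) Let $\nu_S\ge1$, $M^{-O(1)}\le\varepsilon\le1$ and $r_S=\lceil\nu_S/\varepsilon\rceil$. If $m\asymp\Phi(r)/\varepsilon$, then the class with $\|\mathcal T_{(S)}\|_*^2\le\nu_SM$ for all $S$ has polynomial-time rate $\varepsilon$.*

*Proof.* The upper bounds follow from (4.10) and clipping. For (iii), we also use $\tau_j(A)^2\le\|A\|_*^2/j$. The lower bound in (i) is Theorem 3.1.

For (ii), let $r_S$ be the least $j\ge1$ with $\tau_j(\mathcal T^0_{(S)})^2\le\rho M/2$. The definition of $\rho$ gives $\Phi(r)/m\ge\rho/2$. Every tensor with ranks at most $r$ and $\|\mathcal T\|_\infty^2\le\rho/2$ belongs to the class. Indeed, its $\tau_j^2$ is at most $\rho M/2$ for $j<r_S$ and is zero for $j\ge r_S$. Theorem 3.1 now applies.

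For (iii), a tensor with ranks at most $r$ and $\|\mathcal T\|_\infty^2\le\varepsilon/2$ satisfies $\|\mathcal T_{(S)}\|_*^2\le r_S\varepsilon M/2\le\nu_SM$. Theorem 3.1 applies again. □

Statement (ii) shows that the whole right side of (4.10), including the approximation term, is conditionally optimal for every pattern of singular value decay.

### 5.2. The minimum and maximum model

From now on, $I_i=n$ and $N\ge3$.

**Lemma 5.1.** *Suppose that only the mode ranks are bounded, by $r_1\le\cdots\le r_N\le n$ with $r_N\le r_1\cdots r_{N-1}$. Then*

$$
\Phi(r)=\max\Big\{r_1\cdots r_N,\ \ nr_N,\ \ \max_{1\le k\le N}r_k\sqrt{r_1\cdots r_{k-1}\,n^{N-k+1}}\Big\}.
$$

*Proof.* Let $d$ be feasible for $V_k$. Either $d_i\le r_i$ for all $i\le k$, or $\prod_{j\ne i}d_j\le r_i$ for some $i\le k$. In the second case, the full product is at most $nr_i$. Hence $V_k=r_1\cdots r_kn^{N-k}$ for $k<N$, and $V_N=\max\{r_1\cdots r_N,nr_N\}$. The value $nr_N$ is attained with $d_N=n$ and other sides $d_i\le r_i$ whose product is $r_N$. Since $r_k^2\le V_{k-1}$ for $k\le N$, Lemma 3.1(i) gives the formula. □

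Let $\mathbb K(a,b)$ be the class with $\min_i\|\mathcal T_{(i)}\|_*^2\le aM$ and $\max_i\|\mathcal T_{(i)}\|_*^2\le bM$. For $\alpha_2>0$, the level set $\{F\le L\sqrt M\}$ of (1.1) lies between $\mathbb K(L^2/4,L^2/(4\alpha_2^2))$ and $\mathbb K(L^2,L^2/\alpha_2^2)$.

**Theorem 5.2.** *Let $1\le a\le b$ and $b/n\le\varepsilon\le1$. If $m$ has the order (1.4), then $\mathbb K(a,b)$ has polynomial-time rate $\varepsilon$.*

*Proof.* The class is a union of $N$ classes from Theorem 5.1(iii), one for each choice of the minimizing mode. The algorithm is the same for all of them. Apply Lemma 5.1 with $r_1=\lceil a/\varepsilon\rceil$ and $r_2=\cdots=r_N=\lceil b/\varepsilon\rceil$. The terms with $k\ge2$ are nonincreasing in $k$, and the term with $k=2$ is at least $nr_N$. The three remaining terms, divided by $\varepsilon$, have the orders in (1.4). □

**Remark 5.1.** Minimizing $F$ does not achieve this rate. The zero-filled data $P_\Omega(\mathcal Y)$, with repeated observations averaged, are feasible in (1.1), and $\|\mathcal X\|_F\le F(\mathcal X)\le\sqrt n\,\|\mathcal X\|_F$. So any minimizer satisfies $\mathbb E\|\mathcal X\|_F^2\le nmv$, which is $o(M)$ when $m=o(n^{N-1})$. This is the entrywise form of the obstruction in [10]. For bounded $a$ and $b$, Algorithm 2.1 needs only $n^{N/2}$ entries times a power of $\log n$ to reach any fixed accuracy.

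### 5.3. Other families of unfoldings

Suppose that the cuts of a family share one bound $R\le\sqrt M$, and that the other cuts are free. Lemma 3.1(i) then gives $\Phi=\max\{Rn^{N/2},V_K\}$. Table 5.1 lists three cases.

Table 5.1: Values of $\Phi$ for $n\times\cdots\times n$ tensors.

| Cuts of rank at most $R$ | Range | $\Phi$ |
|---|---|---|
| Initial intervals (tensor train) | $N\ge3,\ R\le n$ | $\max\{Rn^{N/2},\,nR^2\}$ |
| Cyclic intervals (tensor ring unfoldings) | $N\ge4,\ R\le n$ | $Rn^{N/2}$ |
| Cyclically adjacent pairs | $N\ge5,\ R\le n^2$ | $\max\{Rn^{N/2},\,R^{N/2}\}$ |

For the first row, consider the first $j$ with $d_1\cdots d_j>R$, if there is one. The products before and after $j$ are both at most $R$, so $V_K\le nR^2$. Equality holds for $d=(R,n,R,1,\ldots,1)$. The second family contains the first, and $nR^2\le Rn^{N/2}$ in its range.

For the third row, if $d_{S^c}\le R$ for some pair $S$, then the full product is at most $n^2R$. Otherwise, multiplying the inequalities $d_id_{i+1}\le R$ around the cycle bounds it by $R^{N/2}$. Equality holds for $d_i=\sqrt R$.

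The last row shows that crossing cuts must be used together. For $N=5$, every noncrossing subfamily leaves $\Phi\ge nR^2$. This exceeds the value in the table when $n^{3/2}<R<n^2$.

## 6. Concluding Remarks

The number $\Phi(r)$ describes how bounds on different unfoldings combine in polynomial-time tensor completion with noise. One algorithm attains the corresponding rate for all families and all bounds, up to logarithmic factors. Under the noisy XOR hypothesis, and for Gaussian noise of constant variance, no polynomial-time method improves it by a polynomial factor.

The results have several limits. The order $N$ is fixed, and the proof gives only $c_N=O(N2^N)$. The algorithm uses $M\times M$ projectors, so we make no claim about its practical speed. The bound (4.10) does not give exact completion from noiseless entries, and it does not cover noise chosen adversarially after sampling. The lower bounds are conditional and concern the worst case over a class. Well-conditioned subclasses can admit faster rates, as in [16].

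## References

[1] M. Alekhnovich, More on average case vs approximation complexity, in: *Proceedings of the 44th IEEE Symposium on Foundations of Computer Science*, IEEE, (2003), 298–307.

[2] B. Barak and A. Moitra, Noisy tensor completion via the sum-of-squares hierarchy, *Math. Program.*, **193** (2022), 513–548.

[3] M. Berta, D. Sutter, and M. Walter, Quantum Brascamp–Lieb dualities, *Comm. Math. Phys.*, **401** (2023), 1807–1830.

[4] J.F. Cai, J. Li, and D. Xia, Provable tensor-train format tensor completion by Riemannian optimization, *arXiv:2108.12163*, 2021.

[5] V. Koltchinskii, K. Lounici, and A.B. Tsybakov, Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion, *Ann. Statist.*, **39** (2011), 2302–2329.

[6] D. Kunisky, A.S. Wein, and A.S. Bandeira, Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio, *arXiv:1907.11636*, 2019.

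[7] J. Liu, P. Musialski, P. Wonka, and J. Ye, Tensor completion for estimating missing values in visual data, *IEEE Trans. Pattern Anal. Mach. Intell.*, **35** (2013), 208–220.

[8] Z. Ma and Y. Wu, Computational barriers in minimax submatrix detection, *Ann. Statist.*, **43** (2015), 1089–1116.

[9] A. Montanari and N. Sun, Spectral algorithms for tensor completion, *Comm. Pure Appl. Math.*, **71** (2018), 2381–2425.

[10] C. Mu, B. Huang, J. Wright, and D. Goldfarb, Square deal: Lower bounds and improved relaxations for tensor recovery, in: *Proceedings of the 31st International Conference on Machine Learning*, PMLR, **32** (2014), 73–81.

[11] Y. Qiu, G. Zhou, Q. Zhao, and S. Xie, Noisy tensor completion via low-rank tensor ring, *IEEE Trans. Neural Networks Learn. Syst.*, **35** (2024), 1127–1141.

[12] A. Schmidhuber and M.B. Hastings, The Kikuchi hierarchy is sharp for $k$XOR, *arXiv:2607.29672*, 2026.

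[13] J.A. Tropp, The expected norm of a sum of independent random matrices: An elementary approach, in: *High Dimensional Probability VII*, Birkhäuser, (2016), 173–202.

[14] N. Vannieuwenhoven, R. Vandebril, and K. Meerbergen, A new truncation strategy for the higher-order singular value decomposition, *SIAM J. Sci. Comput.*, **34** (2012), A1027–A1052.

[15] C. Wang and R. Xue, Tensor completion via minimum and maximum optimization with noise, *J. Comput. Math.*, (2025), doi:10.4208/jcm.2504-m2024-0005.

[16] D. Xia, M. Yuan, and C.H. Zhang, Statistically optimal and computationally efficient low rank tensor completion from noisy entries, *Ann. Statist.*, **49** (2021), 76–99.

[17] D. Yang and J. Eisert, Entanglement combing, *Phys. Rev. Lett.*, **103** (2009), 220501.

[18] J. Yu, C. Li, Q. Zhao, and G. Zhao, Tensor-ring nuclear norm minimization and application for visual data completion, in: *IEEE International Conference on Acoustics, Speech and Signal Processing*, IEEE, (2019), 3142–3146.
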